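\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\SIW}{\mathcal{SIW}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\textbf{Mergeable power indices and local monotonicity\\ in decisive weighted majority games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armijos-Toro, Alonso-Meijide and Mosquera characterized the Colomer-Martínez and Holler-Colomer-Martínez power indices by efficiency, null player, weighted symmetry, and a mergeability property that averages the indices of the merged games. Both indices can give a heavier player less power than a lighter one. In this paper, we keep the first three properties, allow arbitrary positive coefficients for the merged games, and determine how unequal these coefficients must be to exclude such reversals. For decisive (proper and strong) weighted majority games with $n$ players, the least possible worst-case ratio between the coefficients of two minimal winning coalitions of one game is $(n-3)!/(\lceil n/2\rceil-2)!$, up to a factor $4+o(1)$. This is $n^{n/2}e^{O(n)}$, whereas the value for proper games is exactly $(n-3)!$. The upper bounds are given by explicit power indices, which we characterize.
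\end{abstract}

\section{Introduction}

When a parliament is modelled as a weighted majority game, a party with more seats can replace a party with fewer seats in any winning coalition. A power index is called locally monotonic if it never ranks the first party below the second. Some authors regard this property as indispensable \citep{FM98}, while others consider its failures informative \citep{HN04}.

The best known indices without this property are the Deegan-Packel \citep{DP78} and Public Good \citep{H82} power indices. Both depend only on the minimal winning coalitions, and both are characterized by means of a mergeability property \citep{DP78,HP83}. The Colomer-Martínez power index \citep{CM95} also treats all minimal winning coalitions as equally likely, but it divides the gain of each one in proportion to the weights of its members.

\citet{AAM24} introduced a notion of mergeability for weighted majority games. They used it, together with efficiency, null player and weighted symmetry, to characterize the Colomer-Martínez index and a new one, the Holler-Colomer-Martínez index. The two characterizations differ only in the coefficients with which the merged games are averaged. One motivation for these indices is that the distribution of power should reflect the weights. Nevertheless, Section~\ref{sec:example} shows an assembly in which both give a party with 49 seats more than twice the power of a party with 52.

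It is then natural to ask whether a better choice of coefficients leads to a locally monotonic index. Every choice makes the index an average over the minimal winning coalitions. We call the worst-case ratio between the coefficients of two minimal winning coalitions of the same game the \emph{spread}. On proper games, the two indices above have spread at most $2$. Our main interest is in decisive games, which include every assembly with an odd number of seats that decides by absolute majority. In these games a small correction might be expected to suffice, because both indices are within a factor $n-2$ of being locally monotonic (Corollary~\ref{cor:linear}).

The main result of this paper shows that no small correction exists. Among the indices that satisfy efficiency, null player, weighted symmetry and mergeability with positive coefficients, and that are locally monotonic on decisive games, the least spread on decisive games lies between
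\[
\Bigl(\frac14-o(1)\Bigr)\frac{(n-3)!}{(\lceil n/2\rceil-2)!}
\qquad\text{and}\qquad
\frac{(n-3)!}{(\lceil n/2\rceil-2)!}.
\]
In the lower bound, the coefficient of a game may depend in any way on its quota, its weights and the names of its players. No anonymity, continuity or measurability is assumed. For comparison, a much simpler argument gives the exact values $(n-3)!$ for proper games and $(n-2)!$ for all weighted majority games. Thus decisiveness asymptotically halves the logarithm of the least spread.

Several earlier works are related to this question. Unequal probabilities for the minimal winning coalitions were introduced by \citet{PD80}. Giving absolute priority to small coalitions is the idea behind the index of \citet{F16} and the lexicographic ranking of \citet{AFM22}, which is monotonic in the weights. \citet{HOS01} and \citet{FK16} identified classes of games on which the Public Good index is locally monotonic. The closest work in spirit is that of \citet{FK16}, who also measured how much of the Banzhaf index has to be mixed with the Public Good index to obtain local monotonicity. Their correction brings in winning coalitions that are not minimal, whereas here the index must remain mergeable. We know of no published lower bound on the coefficients in this setting.

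Section~\ref{sec:pre} collects the definitions and the known facts that we use. Section~\ref{sec:merge} introduces mergeability with arbitrary coefficients. Section~\ref{sec:upper} defines and characterizes the indices that give the upper bounds. The lower bounds are proved in Section~\ref{sec:proper} for general and proper games and in Section~\ref{sec:decisive} for decisive games. Section~\ref{sec:example} contains a numerical illustration, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $N=\{1,\dots,n\}$ with $n\ge4$, and $h=\lfloor n/2\rfloor$. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

A \emph{weighted majority game} $G=[q;\boldsymbol w]$ consists of a quota $q>0$ and non-negative weights with $w_N\ge q$, where $w_S=\sum_{i\in S}w_i$. If fewer than $n$ weights are listed, the remaining ones are zero. A coalition $S$ \emph{wins} if $w_S\ge q$ and \emph{loses} otherwise. We denote by $M(G)$ the set of minimal winning coalitions, and by $M_i(G)$ the set of those that contain $i$. Player $i$ is \emph{null} if $M_i(G)=\emptyset$.

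A game is \emph{proper} if $S$ and $N\setminus S$ never both win. It is \emph{decisive} if, for every $S$, exactly one of them wins. In particular, a game with integer weights, integer quota $q$ and $w_N=2q-1$ is decisive. The classes of all, of proper and of decisive weighted majority games on $N$ are denoted by $\SIW_n$, $\Prop_n$ and $\Dec_n$.

A \emph{power index} is a map $f:\SIW_n\to\mathbb R^n$. It may depend on the quota and the weights, and not only on the winning coalitions. The Colomer-Martínez and Holler-Colomer-Martínez indices are
\[
\CM_i(G)=\frac1{|M(G)|}\sum_{S\in M_i(G)}\frac{w_i}{w_S},
\qquad
\HCM_i(G)=\frac{|M_i(G)|\,w_i}{\sum_{S\in M(G)}w_S}.
\]
We consider the following properties of a power index $f$.

\begin{description}
\item[EFF:] (\emph{efficiency}) $\sum_{i\in N}f_i(G)=1$ for every $G$.
\item[NP:] (\emph{null player}) $f_i(G)=0$ whenever $i$ is null in $G$.
\item[SYMw:] (\emph{weighted symmetry}) $f_i(G)/f_j(G)=w_i/w_j$ whenever $M(G)=\{S\}$ and $i,j\in S$.
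\item[LM on $\CC$:] (\emph{local monotonicity}) $f_i(G)\ge f_j(G)$ whenever $G\in\CC$ and $w_i\ge w_j$.
\end{description}

Following \citet{AAM24}, the \emph{WM-union} $G^\curlyvee$ of games $G^1,\dots,G^p$, $p>1$, has the least of their quotas and gives each player the greatest of its weights. The games are \emph{WM-mergeable} if they have the same quota, the non-zero weights of each player coincide, every coalition that loses in all of them loses in $G^\curlyvee$, and $|M(G^\curlyvee)|=\sum_k|M(G^k)|$. We use two facts from Section~3 and the proof of Theorem~4.1 of that paper.

\begin{description}
\item[(F1)] If $G^1,\dots,G^p$ are WM-mergeable, then $M(G^\curlyvee)$ is the disjoint union of the sets $M(G^k)$, and the members of each $S\in M(G^k)$ have the same weights in $G^k$ and in $G^\curlyvee$.
\item[(F2)] For $S\in M(G)$, let $G_S$ be obtained from $G$ by giving weight zero to the non-null players outside $S$. Then $M(G_S)=\{S\}$. If $|M(G)|>1$, the games $G_S$, $S\in M(G)$, are WM-mergeable and their WM-union is $G$.
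\end{description}

Two combinatorial results are also needed. The LYM inequality \citep{L66} states that $\sum_{R\in\mathcal R}\binom d{|R|}^{-1}\le1$ if $\mathcal R$ is a family of subsets of a $d$-element set, none of which contains another. Ramsey's theorem \citep{R30} gives, for all $n$ and $\kappa$, an integer $L$ with the following property. Whenever the subsets of $\{1,\dots,L\}$ are coloured with $\kappa$ colours, there is an $n$-element set in which any two subsets of the same size have the same colour.

\section{Mergeability with arbitrary coefficients}\label{sec:merge}

Let $\mu:\SIW_n\to(0,\infty)$ be any function.

\begin{description}
\item[$\mu$-Mw:] $f$ satisfies \emph{$\mu$-weighted mergeability} if, for all WM-mergeable $G^1,\dots,G^p\in\SIW_n$,
\[
f(G^\curlyvee)=\frac{\sum_{k=1}^p\mu(G^k)f(G^k)}{\sum_{k=1}^p\mu(G^k)}.
\]
\end{description}

By (F1), the properties DPMw and HCMw of \citet{AAM24} are the cases $\mu(G)=|M(G)|$ and $\mu(G)=\sum_{S\in M(G)}w_S$. Their uniqueness argument applies to every $\mu$.

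\begin{lemma}\label{lem:formula}
If $f$ satisfies EFF, NP, SYMw and $\mu$-Mw, then, for all $G\in\SIW_n$ and $i\in N$,
\begin{equation}\label{eq:formula}
f_i(G)=\frac1{\sum_{S\in M(G)}\mu(G_S)}\sum_{S\in M_i(G)}\mu(G_S)\frac{w_i}{w_S}.
\end{equation}
\end{lemma}

\begin{proof}
If $M(G)=\{S\}$, then NP gives $f_i(G)=0$ outside $S$, and EFF and SYMw give $f_i(G)=w_i/w_S$ on $S$. Otherwise, apply $\mu$-Mw to the games in (F2).
\end{proof}

Hence $\mu(G_S)$ is proportional to the probability that the index assigns to the formation of $S$.

\begin{definition}
The \emph{spread} of $\mu$ on a class $\CC\subseteq\SIW_n$ is
\[
\sup\bigl\{\mu(G_S)/\mu(G_T): G\in\CC,\ S,T\in M(G)\bigr\}.
\]
A function $\mu$ is \emph{admissible} for $\CC$ if some power index satisfies EFF, NP, SYMw, $\mu$-Mw, and LM on $\CC$. We denote by $\sigma(\CC)$ the infimum of the spreads on $\CC$ of the functions admissible for $\CC$.
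\end{definition}

\begin{example}
For DPMw we have $\mu(G_S)=1$, so the spread is $1$. For HCMw we have $\mu(G_S)=w_S$. In a proper game with more than one minimal winning coalition no player wins alone, so $q\le w_S<2q$ for all $S\in M(G)$. Hence the spread on $\Prop_n$ is at most $2$.
\end{example}

\section{The factorial power indices}\label{sec:upper}

The indices of this section favour small coalitions, but only within a prescribed range of sizes.

\begin{definition}
Let $1\le a\le b\le n-1$ be integers. Put $m(s)=(n-1-s)!$ for $a\le s\le b$, $m(s)=m(a)$ for $s<a$, and $m(s)=m(b)$ for $s>b$. Let $\mu^{a,b}(G)=\sum_{S\in M(G)}m(|S|)$. The \emph{factorial power index} $F^{a,b}$ is given by
\[
F^{a,b}_i(G)=\frac1{\mu^{a,b}(G)}\sum_{S\in M_i(G)}m(|S|)\frac{w_i}{w_S}.
\]
\end{definition}

The spread of $\mu^{a,b}$ on any class is at most $(n-1-a)!/(n-1-b)!$.

\begin{theorem}\label{thm:char}
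A power index satisfies EFF, NP, SYMw and $\mu^{a,b}$-Mw if and only if it is $F^{a,b}$.
\end{theorem}

\begin{proof}
\emph{Existence.} EFF, NP and SYMw are immediate. By (F1), the values of $\mu^{a,b}$ and of $\mu^{a,b}F^{a,b}$ at the WM-union of WM-mergeable games are the sums of their values at those games. This gives $\mu^{a,b}$-Mw.

\emph{Uniqueness.} Apply Lemma~\ref{lem:formula}, noting that $\mu^{a,b}(G_S)=m(|S|)$.
\end{proof}

\begin{theorem}\label{thm:upper}
The index $F^{1,n-1}$ satisfies LM on $\SIW_n$, the index $F^{2,n-1}$ satisfies LM on $\Prop_n$, and the index $F^{2,h+1}$ satisfies LM on $\Dec_n$.
\end{theorem}

\begin{proof}
Let $F^{a,b}$ be one of these indices, let $G$ be in the corresponding class, and let $i\ne j$ with $w_i\ge w_j$. We may assume $w_j>0$, since otherwise $j$ is null. Order $V=N\setminus\{i,j\}$ by non-increasing weight, breaking ties in a fixed way.

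A minimal winning coalition that contains both players contributes at least as much to $i$ as to $j$. If $T\subseteq V$ and both $T+i$ and $T+j$ are minimal winning, then the former contributes at least as much to $i$ as the latter does to $j$. To deal with the other coalitions, let
\[
\mathcal A=\{X\subseteq V: X+i\in M(G),\ X+j\text{ loses}\},\qquad
\mathcal B=\{T\subseteq V: T+j\in M(G),\ T+i\notin M(G)\}.
\]
For $X\in\mathcal A$ and $T\in\mathcal B$,
\begin{equation}\label{eq:shares}
\frac{w_i}{w_X+w_i}\ge\frac{w_j}{w_X+w_j}\ge\frac{w_j}q\ge\frac{w_j}{w_T+w_j}.
\end{equation}
It therefore suffices to assign each $T\in\mathcal B$ to some $X\in\mathcal A$ in such a way that the \emph{load} of each $X$ is at most $m(|X|+1)$. Here the load is the sum of $m(|T|+1)$ over the sets $T$ assigned to $X$.

If $U\subseteq V$ loses and $U+i$ wins, let $\tau(U)$ be the shortest initial segment of $U$ that wins together with $i$. Then $\tau(U)+i\in M(G)$, because it loses without $i$ and also without the lightest member of $\tau(U)$, if there is one. For $T\in\mathcal B$ we have $\tau(T)\ne T$. Hence $\tau(T)+j$ loses and $\tau(T)\in\mathcal A$.

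For $X\in\mathcal A$, let $e=|V\setminus X|=n-2-|X|$, and let $d\le e$ be the number of players of $V$ that come after all members of $X$.

\emph{First rule.} If $|T|<b$, assign $T$ to $X=\tau(T)$.

If $a=2$, then $X\neq\emptyset$, since in a proper game $\{i\}$ and $T+j$ cannot both win. Thus, in all cases, $a\le|X|+1<|T|+1\le b$. With $r=|T\setminus X|\ge1$, we obtain $m(|X|+1)=e!$ and $m(|T|+1)=(e-r)!$. For fixed $X$, the sets $T\setminus X$ lie in a $d$-element set and none contains another. Moreover,
\[
\binom dr(e-r)!\le d(d-1)\cdots(d-r+1)\,(e-r)!\le d\,(e-1)!.
\]
By the LYM inequality, the first rule puts a load of at most $d\,(e-1)!\le e!$ on $X$. If $b=n-1$, every $T\in\mathcal B$ has now been assigned, which proves the first two claims.

\emph{Second rule.} Let $G$ be decisive, $b=h+1$ and $|T|\ge b$. Let $k$ be the last member of $T$, and put $U=(V\setminus T)+k$.

The coalition $T-k+j$ loses, while $T+j$ wins, and so does $T-k+i\supseteq\tau(T)+i$. Taking complements, $U+i$ wins, while $U-k+i$ and $U+j$ lose. Hence $X=\tau(U)$ belongs to $\mathcal A$ and contains $k$. Assign $T$ to this $X$.

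Since $X$ is an initial segment of $U$ that contains $k$, the set $T$ consists of $k$ and the players of $V\setminus X$ that precede $k$. So $T$ is determined by $X$ and $k$, and the second rule assigns at most $|X|$ sets to $X$.

Suppose that it assigns at least one. The members of $T-k$, of which there are at least $h$, lie in $V\setminus X$ and precede $k$. Therefore $d\le e-h$. In particular $e\ge h$, so $1\le|X|\le n-2-h\le h-1$. It follows that $m(|X|+1)=e!$ and $m(b)\le m(|X|+2)=(e-1)!$. The load of $X$ under both rules is then at most
\[
(d+|X|)(e-1)!\le(e-h+h-1)(e-1)!\le e!.\qedhere
\]
\end{proof}

The second rule is a variant of the correspondence used to dualize regular Boolean functions \citep{PS85,C87}. It also shows that the original indices are never far from local monotonicity in a decisive game.

\begin{corollary}\label{cor:linear}
If $G\in\Dec_n$ and $w_i\ge w_j$, then $\CM_j(G)\le(n-2)\CM_i(G)$ and $\HCM_j(G)\le(n-2)\HCM_i(G)$.
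\end{corollary}

\begin{proof}
The second rule can be applied to every $T\in\mathcal B$, whatever its size, and it still assigns at most $|X|\le n-2$ sets to each $X$. Hence $|\mathcal B|\le(n-2)|\mathcal A|$. Together with \eqref{eq:shares}, this gives the claim for $\CM$. It also gives $|M_j(G)|\le(n-2)|M_i(G)|$, which implies the claim for $\HCM$.
\end{proof}

\section{Lower bounds for general and proper games}\label{sec:proper}

We first remove the dependence of $\mu$ on the names of the players. Fix a quota $q$. For positive numbers $c_1,\dots,c_s$ with $s\le n$ and sum at least $q$, let $\av{c_1,\dots,c_s}$ be the mean of $\mu$ over the $n!$ relabellings of the game $[q;c_1,\dots,c_s]$. For a minimal winning coalition $S$ of a game with quota $q$, we write $\av S$ for this quantity evaluated at the weights of the members of $S$. A game is \emph{reduced} if all its null players have weight zero.

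\begin{lemma}\label{lem:sym}
Let $\CC$ be $\SIW_n$, $\Prop_n$ or $\Dec_n$, let $\mu$ be admissible for $\CC$ with finite spread $\sigma$ on $\CC$, and let $G\in\CC$ be reduced. Then
\begin{equation}\label{eq:ratio}
\av S\le\sigma\av T\qquad\text{for all }S,T\in M(G),
\end{equation}
and, if $w_i\ge w_j$,
\begin{equation}\label{eq:mono}
\sum_{S\in M_i(G)}\av S\frac{w_i}{w_S}\ge\sum_{S\in M_j(G)}\av S\frac{w_j}{w_S}.
\end{equation}
\end{lemma}

\begin{proof}
By the definition of the spread, and by LM and \eqref{eq:formula}, both inequalities hold with $\mu(G_S)$ in place of $\av S$. The same is true for every relabelling of $G$. Since $G$ is reduced, $G_S$ has weight zero outside $S$. Averaging over the relabellings gives the result.
\end{proof}

The next proof iterates the familiar violation of local monotonicity in which the lighter of two players needs any one of many small partners; see Example~3 of \citet{FK16} for a similar game.

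\begin{theorem}\label{thm:proper}
For $n\ge4$, $\sigma(\SIW_n)=(n-2)!$ and $\sigma(\Prop_n)=(n-3)!$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:char} and~\ref{thm:upper}. For the lower bounds, let $a=1$ for $\SIW_n$ and $a=2$ for $\Prop_n$, and let $\mu$ be admissible with finite spread $\sigma$. Take an integer $B>2n$, put $r_s=B^{n-s}$ and $q=r_0$, and let
\[
\Lambda_s=(r_0-r_1,\ \dots,\ r_{s-2}-r_{s-1},\ r_{s-1}).
\]
This is a list of $s$ weights with sum $q$; in particular, $\Lambda_1=(q)$.

For $a\le s\le n-2$, consider the game formed by a set $T$ with the first $s-1$ weights of $\Lambda_s$, a player $i$ of weight $r_{s-1}$, a player $j$ of weight $r_{s-1}-r_s$, and $n-1-s$ players of weight $r_s$. The total weight is less than $q+2r_{s-1}$ and each member of $T$ has weight greater than $2r_{s-1}$. Hence every winning coalition contains $T$, and the game is proper if $s\ge2$. The minimal winning coalitions are $T+i$, with weights $\Lambda_s$, and the $n-1-s$ coalitions $T+j+k$ with $w_k=r_s$, with weights $\Lambda_{s+1}$. By \eqref{eq:mono},
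\[
\av{\Lambda_s}\ge(1-1/B)(n-1-s)\av{\Lambda_{s+1}}.
\]
Therefore $\av{\Lambda_a}\ge(1-1/B)^n(n-1-a)!\,\av{\Lambda_{n-1}}$.

Finally, adding a player of weight $r_{a-1}$ to $\Lambda_{n-1}$ gives a reduced game in which both $\Lambda_a$ and $\Lambda_{n-1}$ occur as minimal winning coalitions. For $a=2$ it is proper, because every winning coalition contains the first player. By \eqref{eq:ratio}, $\sigma\ge(1-1/B)^n(n-1-a)!$. Now let $B\to\infty$.
\end{proof}

\section{The lower bound for decisive games}\label{sec:decisive}

\begin{theorem}\label{thm:main}
Let $U_n=(n-3)!/(\lceil n/2\rceil-2)!$. For $n\ge10$,
\[
\frac{n-2-h}2\prod_{t=2}^{h-1}\Bigl(n-2-t-\frac2{t-1}\Bigr)\ \le\ \sigma(\Dec_n)\ \le\ U_n.
\]
In particular, $\bigl(\frac14-O(\frac{\log n}n)\bigr)U_n\le\sigma(\Dec_n)\le U_n$.
\end{theorem}

For instance, $10^5<\sigma(\Dec_{15})\le665\,280$.

The argument of the previous section does not carry over directly. In a decisive game, the complement of the losing coalition $T+j$ wins. This gives $i$ a further minimal winning coalition, and $\mu$ could restore monotonicity by making its coefficient large. To control such coalitions, we choose the weights at random on widely separated scales. We then use Ramsey's theorem to make the expected coefficients almost independent of the scales chosen. This use of Ramsey's theorem is familiar from lower bounds in computer science \citep{Y81}. The outcome is a finite system of inequalities.

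\begin{lemma}\label{lem:system}
Let $n\ge10$, and let $\mu$ be admissible for $\Dec_n$ with finite spread $\sigma$ on $\Dec_n$. Then there are positive numbers $\alpha_t,\beta_t$, $1\le t\le n-3$, such that
\begin{align}
(u-1)\beta_{t+1}&\le\alpha_t+\alpha_u &&\text{if }t\ge1,\ u\ge2,\ t+u\le n-2,\tag{A}\label{A}\\
\alpha_t+\alpha_u&\le\beta_t+\beta_u &&\text{if }t\ge2,\ u\ge2,\ t+u\le n-1,\tag{B}\label{B}\\
\alpha_1&\le\sigma\beta_h.&&\tag{C}\label{C}
\end{align}
\end{lemma}

\begin{proof}
Let $B\ge20$ be an integer. Let $L$ be given by Ramsey's theorem for $n$ and $\kappa=(\lceil B\sigma^3\rceil+1)^2$. All games below have integer weights and quota $q=B^{L+1}$. Multiplying $\mu$ by a constant, we may assume that $\av{q-1,q-1}=1$. The constants implied by $O(\cdot)$ depend only on $n$ and $\sigma$.

\medskip
\emph{Step 1. Two kinds of coalitions.}
For $1\le t\le n-3$ and positive integers $c_1\ge\dots\ge c_t$ with sum less than $q/4$, define
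\[
P(c_1,\dots,c_t)=\Bigl\langle q-\sum_{r\le t}c_r,\ c_1,\dots,c_t\Bigr\rangle,\qquad
Q(c_1,\dots,c_t)=\Bigl\langle q-1-\sum_{r<t}c_r,\ c_1,\dots,c_t\Bigr\rangle.
\]
Both lists describe minimal winning coalitions. The first has weight exactly $q$. The second has weight $q-1$ without its lightest member.

Let $(x,c_1,\dots,c_t)$ be either list. The game
\[
\Bigl[q;\ x,\ q-x,\ q-1-\sum_{r\le t}c_r,\ c_1,\dots,c_t\Bigr]
\]
has $t+3\le n$ positive weights and total weight $2q-1$, so it is decisive. Its first player forms a minimal winning coalition with the second player, another with the third, and another with the last $t$. Hence it is reduced, and \eqref{eq:ratio} gives
\begin{equation}\label{eq:link}
\sigma^{-1}\av{x,q-x}\le\av{x,c_1,\dots,c_t}\le\sigma\av{x,q-x}.
\end{equation}
In each of the games $[q;x,q-x,q-1]$ and $[q;x,q-1,q-1]$, the minimal winning coalitions are the three pairs of players of positive weight. These games are thus decisive and reduced, and \eqref{eq:ratio} gives $\sigma^{-2}\le\av{x,q-x}\le\sigma^2$. Consequently, all values of $P$ and $Q$ lie in $[\sigma^{-3},\sigma^3]$.

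\medskip
\emph{Step 2. Random weights.}
A \emph{draw at level} $\ell\in\{1,\dots,L\}$ is a uniformly distributed integer in $[B^\ell,2B^\ell)$. Draws are always independent and made at distinct levels. Thus the draws at levels below $\ell$ add up to less than $3B^{\ell-1}$, and all draws together add up to less than $3q/B$.

For a set of $t$ levels, $1\le t\le n-3$, consider the expectations of $P$ and $Q$ at the corresponding draws, listed in decreasing order. Colour the set with these two numbers, rounded down to multiples of $1/B$, and give the sets of other sizes any one of these colours. By the choice of $L$, there are a set $H$ of $n$ levels and numbers $\alpha_t,\beta_t\in[\sigma^{-3},\sigma^3]$ such that
\begin{equation}\label{eq:ramsey}
|\mathbb E\,P(c_1,\dots,c_t)-\alpha_t|\le1/B,\qquad|\mathbb E\,Q(c_1,\dots,c_t)-\beta_t|\le1/B
\end{equation}
for draws $c_1>\dots>c_t$ at any $t$ levels of $H$. From now on, all levels are taken from $H$.

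Suppose that a draw $c$ at level $\ell$ is replaced by $c+\delta$, where $\delta$ is an integer determined by the other draws and $|\delta|\le3B^{\ell-1}$. Given the other draws, the distributions of $c$ and $c+\delta$ are at total variation distance at most $3/B$. In each use below, the modified list remains in the domain of $P$ and $Q$. Since these functions are bounded, such a \emph{shift} changes their expectations by $O(1/B)$.

We now prove (A), (B) and (C) up to errors $O(1/B)$.

\medskip
\emph{Step 3. Inequality \eqref{A}.}
Make draws $c_1>\dots>c_t>g_1>\dots>g_{u-1}$, and let $c=\sum_rc_r$ and $g=\sum_rg_r$. Consider the game whose players of positive weight are:
\begin{itemize}
\item a set $T$, formed by a player $y$ of weight $q-c$ and players of weights $c_1,\dots,c_{t-1}$;
\item a player $i$ of weight $c_t$ and a player $j$ of weight $c_t-1$;
\item a player $z$ of weight $q-c_t-g$;
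\item a set $K$ of players of weights $g_1,\dots,g_{u-1}$.
\end{itemize}
There are $t+u+2\le n$ such players and their total weight is $2q-1$, so the game is decisive.

We list its minimal winning coalitions. Note that $0<g<c_t-1$, and that $c_r>c_t+g$ for $r<t$. Every winning coalition contains $y$ or $z$, and $\{y,z\}$ is minimal winning. A winning coalition without $z$ must contain all of $T$, because the players other than $z$ have total weight $q+c_t+g-1$. As $w_T=q-c_t$, the minimal ones are $T+i$ and the coalitions $T+j+k$ with $k\in K$. A coalition that contains $z$ but not $y$ needs additional weight $c_t+g$. The minimal ones are $\{z,l\}$ with $l\in T-y$, together with $\{z,i,j\}$ and $K+z+i$. In particular, the game is reduced.

Apply \eqref{eq:mono} to $i$ and $j$:
\[
\frac{c_t}q\bigl(P(c_1,\dots,c_t)+P(c_t,g_1,\dots,g_{u-1})\bigr)+\frac{\av{\{z,i,j\}}}{w_{\{z,i,j\}}}
\ \ge\ \sum_{r=1}^{u-1}\frac{c_t-1}{q-1+g_r}\,Q(c_1,\dots,c_{t-1},c_t-1,g_r).
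\]
By \eqref{eq:ratio} and Step~1, $\av{\{z,i,j\}}\le\sigma^4$. Multiplying by $q/c_t$ and using $c_t\ge B$ and $g_r<3q/B$, we get
\[
P(c_1,\dots,c_t)+P(c_t,g_1,\dots,g_{u-1})\ \ge\ \sum_{r=1}^{u-1}Q(c_1,\dots,c_{t-1},c_t-1,g_r)-O(1/B).
\]
Now take expectations. Since $c_t-1$ is a shift of $c_t$, \eqref{eq:ramsey} yields $\alpha_t+\alpha_u\ge(u-1)\beta_{t+1}-O(1/B)$.

\medskip
\emph{Step 4. Inequality \eqref{B}.}
Make draws $c_1>\dots>c_{t-2}>c'_1>\dots>c'_{u-2}>e>g$. Write $\boldsymbol c$ and $\boldsymbol c'$ for the first two lists, which may be empty. Consider the game whose players of positive weight are:
\begin{itemize}
\item a set $T$, formed by a player $y$ of weight $q-e-g-\sum_rc_r$ and players of weights $\boldsymbol c$;
\item a set $T'$, formed by a player $y'$ of weight $q-e-g-\sum_rc'_r$ and players of weights $\boldsymbol c'$;
\item a set $Z=\{i,j,k\}$ with $w_i=e+g-1$, $w_j=e$ and $w_k=g$.
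\end{itemize}
There are $t+u+1\le n$ such players. Since $w_T=w_{T'}=q-e-g$ and $w_Z=2(e+g)-1$, the game is decisive.

Let $S$ be a minimal winning coalition that meets $Z$, and let $R=S\setminus Z$. Then $q-w_Z\le w_R<q$, so $|w_R-(q-e-g)|<e+g$. Hence $R$ contains exactly one of $y$ and $y'$. If it contains $y$, then $w_R-w_T$ is a sum of distinct entries of $\boldsymbol c$ and $\boldsymbol c'$, each with a sign. A non-empty sum of this kind has absolute value greater than $e+g$, because its largest term exceeds all smaller draws together. Therefore $R=T$. In the same way, $R=T'$ if $y'\in R$.

Any two members of $Z$ have total weight at least $e+g$, and no single member does. It follows that the minimal winning coalitions that meet $Z$ are exactly the six unions of $T$ or $T'$ with two members of $Z$. In particular, the game is reduced.

Apply \eqref{eq:mono} to $i$ and $j$, and multiply by $q/e$. Every factor $w_i/w_S$ or $w_j/w_S$ becomes $1+O(1/B)$, and every $\av S$ is at most $\sigma^4$. Thus the two coalitions that contain both $i$ and $j$ cancel up to $O(1/B)$, and we are left with
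\[
Q(\boldsymbol c,e+g-1,g)+Q(\boldsymbol c',e+g-1,g)\ \ge\ P(\boldsymbol c,e,g)+P(\boldsymbol c',e,g)-O(1/B).
\]
Since $e+g-1$ is a shift of $e$, taking expectations yields $\beta_t+\beta_u\ge\alpha_t+\alpha_u-O(1/B)$.

\medskip
\emph{Step 5. Inequality \eqref{C} and the limit.}
For draws $c_1>\dots>c_h$, the first inequality in \eqref{eq:link} gives
\[
P(c_1+c_2+\dots+c_{h-1}+1)\le\sigma\,Q(c_1,\dots,c_h).
\]
The single argument on the left is a shift of $c_1$. Hence $\alpha_1\le\sigma\beta_h+O(1/B)$.

For each $B$ we have found numbers $\alpha_t,\beta_t$ in the fixed interval $[\sigma^{-3},\sigma^3]$ that satisfy (A), (B) and (C) up to $O(1/B)$. Any limit point of these vectors as $B\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} By Theorems~\ref{thm:char} and~\ref{thm:upper}, $\mu^{2,h+1}$ is admissible for $\Dec_n$. Its spread is at most $(n-3)!/(n-2-h)!=U_n$.

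\emph{Lower bound.} Let $\mu$ be admissible with finite spread $\sigma$, take $\alpha_t,\beta_t$ from Lemma~\ref{lem:system}, and write $t^*=n-1-t$. We prove by downward induction on $t$ that
\begin{align}
\alpha_{t^*}&\le\alpha_{t-1}&&\text{for }2\le t\le h,\label{eq:long}\\
\Bigl(t^*-1-\frac2{t-1}\Bigr)\alpha_t&\le\alpha_{t-1}&&\text{for }2\le t\le h-1.\label{eq:short}
\end{align}

Let $t=h$. If $n$ is even, then $h^*=h-1$ and \eqref{eq:long} is trivial. If $n$ is odd, then $h^*=h$. In this case, \eqref{B} for the pair $(h,h)$ and \eqref{A} for the pair $(h-1,h)$ give
\[
(h-1)\alpha_h\le(h-1)\beta_h\le\alpha_{h-1}+\alpha_h,
\]
and \eqref{eq:long} follows.

Now let $2\le t\le h-1$ and assume \eqref{eq:long} for $t+1$, that is, $\alpha_{t^*-1}\le\alpha_t$. By \eqref{A} for $(t^*-1,t)$, we have $\beta_{t^*}\le2\alpha_t/(t-1)$. By \eqref{B} for $(t,t)$, the number $\theta=\beta_t-\alpha_t$ is non-negative. By \eqref{B} for $(t,t^*)$,
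\begin{equation}\label{eq:aux}
\alpha_{t^*}\le\theta+\beta_{t^*}\le\theta+\frac{2\alpha_t}{t-1}.
\end{equation}
Finally, \eqref{A} for $(t-1,t^*)$ and \eqref{eq:aux} give
\[
\alpha_{t-1}\ge(t^*-1)(\alpha_t+\theta)-\alpha_{t^*}\ge\Bigl(t^*-1-\frac2{t-1}\Bigr)\alpha_t+(t^*-2)\theta.
\]
This proves \eqref{eq:short}. Since $t^*\ge n-h\ge5$, the right-hand side is at least $2\alpha_t+\theta$, so \eqref{eq:long} follows from \eqref{eq:aux}. The induction is complete.

By \eqref{A} for $(h-1,h^*)$ and \eqref{eq:long}, we have $(n-2-h)\beta_h\le2\alpha_{h-1}$. Combining this with \eqref{C} and \eqref{eq:short},
\[
\sigma\ge\frac{\alpha_1}{\beta_h}=\frac{\alpha_{h-1}}{\beta_h}\prod_{t=2}^{h-1}\frac{\alpha_{t-1}}{\alpha_t}
\ge\frac{n-2-h}2\prod_{t=2}^{h-1}\Bigl(n-2-t-\frac2{t-1}\Bigr).
\]
The last expression equals
\[
U_n\cdot\frac{n-2-h}{2(n-3)}\cdot\prod_{t=2}^{h-1}\Bigl(1-\frac2{(t-1)(n-2-t)}\Bigr).
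\]
The middle factor is $\frac14-O(1/n)$, and the product is at least $1-\frac2{n-1-h}\sum_{t=2}^{h-1}\frac1{t-1}=1-O(\frac{\log n}n)$.
\end{proof}

Note that local monotonicity was used only in Steps 3 and 4 of Lemma~\ref{lem:system}. Therefore, the lower bound on the spread on $\Dec_n$ remains valid if LM is required only for assemblies with an odd number of seats that decide by absolute majority.

\section{An assembly with 137 seats}\label{sec:example}

\citet{AAM24} analyze the National Assembly of Ecuador, which has 137 seats and quota 70. Its composition in May 2021, $[70;49,27,18,18,12,13]$, is a decisive game, since no coalition has 68 or 69 seats. In that game, $\CM$ and $\HCM$ rank the benches according to their size. Consider instead the hypothetical composition
\[
[70;\ 52,49,18,3,3,3,3,3,3],
\]
which is decisive for the same reason. Its minimal winning coalitions are $\{1,2\}$, $\{1,3\}$, $\{1,4,5,\dots,9\}$, and the six coalitions $\{2,3,k\}$ with $k\ge4$.

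Table~\ref{tab:ex} shows that both $\CM$ and $\HCM$ give the second party more than half of the power, and more than twice the power of the first. The index $F^{2,5}$ counts the coalitions of sizes 2, 3 and 7 in the proportions $120:20:1$, and it restores the order of the seats.

\begin{table}[ht]
\centering
\begin{tabular}{r|cccc}
\hline
\textbf{Seats} & \textbf{52} & \textbf{49} & \textbf{18} & \textbf{3 (each)}\\ \hline
$\CM$ & 0.2223 & 0.5206 & 0.2000 & 0.0095\\
$\HCM$ & 0.2360 & 0.5189 & 0.1906 & 0.0091\\
$F^{2,5}$ & 0.4201 & 0.3940 & 0.1710 & 0.0025\\ \hline
\end{tabular}
\caption{Power indices in a hypothetical assembly with 137 seats and quota 70.}\label{tab:ex}
\end{table}

\section{Conclusions and future work}\label{sec:concl}

The characterizations of \citet{AAM24} can be made compatible with local monotonicity by changing only the coefficients in the mergeability property. However, the minimal winning coalitions can then no longer be even roughly equally likely, and this remains so when only decisive games are considered. Table~\ref{tab:sum} collects the bounds for indices that satisfy EFF, NP, SYMw and $\mu$-Mw.

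\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
\hline
\textbf{Class $\CC$} & \textbf{Lower bound on $\sigma(\CC)$} & \textbf{Upper bound} & \textbf{Index}\\ \hline
All games & $(n-2)!$ & $(n-2)!$ & $F^{1,n-1}$\\
Proper games & $(n-3)!$ & $(n-3)!$ & $F^{2,n-1}$\\
Decisive games & $(\frac14-o(1))U_n$ & $U_n$ & $F^{2,\lfloor n/2\rfloor+1}$\\ \hline
\end{tabular}
\caption{The least spread compatible with LM, where $U_n=(n-3)!/(\lceil n/2\rceil-2)!$.}\label{tab:sum}
\end{table}

Two questions remain open. The first is the exact constant for decisive games, which may depend on the parity of $n$. The second arises because our lower bounds use very large weights. It would be interesting to determine the least spread when the number of seats, rather than the number of parties, is bounded.

\end{document}
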